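# Submodular Maximization with Sublinear Queries: Tight Lower Bounds and a Cube-Root Selection Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ out of $n$ items to maximize a monotone submodular function is a basic task in machine learning, and its cost is usually measured in function evaluations. Earlier work shows that approximation ratio $\alpha$ can be reached with $O(\alpha n+1/\alpha)$ queries, and that a constant ratio needs $\Omega(n/\log^2 n)$ queries when $k=o(n)$. This leaves open both the logarithmic gap and the dependence on $\alpha$. We prove that the query complexity of expected ratio $\alpha\le 1/2$ is $\Theta(\alpha^3n+\alpha^2n/k)$, with universal constants, whenever $k\le\alpha^4n/\log_2(1/\alpha)$. For all $k$ up to a constant fraction of $\alpha n$, we determine it within logarithmic factors. The lower bound rests on an information inequality for adaptive measurements of bounded noise, which also shows that $o(n)$ queries cannot beat a random set by any constant. The matching algorithm samples blocks of items, keeps those of highest value, and splits them.

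## 1 Introduction

Many learning pipelines must choose a small part of a large collection, such as examples to label, features to keep or documents for a summary. The quality of the choice is often a monotone submodular function, and one evaluation may require a simulation or a training run. The greedy algorithm attains ratio $1-1/e$ with $O(nk)$ evaluations [1]. Ratio $1-1/e-\delta$ needs only $O(n\log(1/\delta))$ evaluations with randomization [2, 3], and $O(n/\delta)$ without it [4, 5].

**Sublinear Query Budgets.** A single evaluation can involve many items, so it is natural to ask what can be done with far fewer than $n$ of them [4, 5, 6]. Kuhnle [4] processes the items in blocks and obtains ratio $\alpha$, for small $\alpha$, deterministically with $O(\alpha n+1/\alpha)$ queries. We know of no earlier bound with a better dependence on $\alpha$, even in expectation.

For constant ratios, $\Omega(n/k)$ queries are necessary [4, 5]. When $k=\Theta(n)$, Li, Feldman, Kazemi and Karbasi [5] show that beating a random set takes $\Omega(n/\log n)$ queries. When $k=o(n)$, Peng and Rubinstein [6] prove the bound $\Omega(n/\log^2n)$, which holds even for estimating the optimum and is still the one quoted in recent work [7]. They also prove a near-linear bound for finding a good set when the function is additive.

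Related questions arise in adaptive sensing, where a few large coordinates must be located from linear measurements. Bisection is a standard method there [8], and lower bounds are known for Gaussian noise [9, 10]. Neither transfers directly. A submodular function is not linear, so the other items in a block can cancel the contribution of a good one. Gaussian weights must be shifted by about $\sqrt{\log n}$ to become nonnegative, which brings back a logarithmic loss. Binary weights cannot avoid the loss either, since $O(n/\log n)$ queries recover them exactly [11].

**Our Contributions.** We determine the query complexity up to universal constants for $k\le\alpha^4n/\log_2(1/\alpha)$, a range that contains every fixed $\alpha\le1/2$ with $k=o(n)$. In this range, once $k\ge1/\alpha$, the best ratio obtainable from $m$ queries is of order $(m/n)^{1/3}$, where the earlier guarantee was of order $m/n$. For larger $k$ we identify a third regime and prove bounds that match up to logarithmic factors. We also remove the logarithms from the lower bounds of [5] and [6] for finding a good set.

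## 2 Problem Formulation

Let $f$ be a real function on the subsets of $[n]$, and write $f(A\mid S)=f(A\cup S)-f(S)$. Given a budget $1\le k\le n$, the goal is to approximate
$$\mathrm{OPT}=\max_{|S|\le k}f(S).$$
Throughout, $O$ denotes a maximizer. When $f$ is applied to an item or a list of items, it is applied to the corresponding set.

**Value Queries.** An algorithm knows $n$ and $k$. It adaptively queries sets $A$ of any size, receives the exact values $f(A)$, and outputs a set $S$ with $|S|\le k$. Its queries and output are Borel functions of a random seed and the real answers received so far.

**Approximation Ratio.** An algorithm has ratio $\alpha$ on a class of functions if $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ for every $f$ in the class. With no queries, the best ratio on the classes below is $k/n$. A random $k$-set attains it, and a single hidden item of positive weight shows that it cannot be improved.

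## 3 Query Complexity Analysis

This section states the bounds and explains where each term comes from. Section 4 turns that explanation into an algorithm.

### 3.1 Assumptions and Definitions

**Assumption 3.1.** $f$ is normalized and monotone: $f(\emptyset)=0$, and $f(A)\le f(B)$ for $A\subseteq B$.

**Assumption 3.2.** $f$ is submodular: $f(i\mid A)\ge f(i\mid B)$ for $A\subseteq B$ and $i\notin B$.

The *additive* functions $f(S)=\sum_{i\in S}w_i$ with $w_i\ge0$ are a special case.

**Definition 3.1 (Query Complexity).** $Q(n,k,\alpha)$ is the least $m$ such that some algorithm that always makes at most $m$ queries has ratio $\alpha$ under Assumptions 3.1 and 3.2. $Q_{\rm add}(n,k,\alpha)$ is the same quantity for additive functions.

From here on, all constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

### 3.2 Main Complexity Result

**Theorem 3.1 (Tight Query Complexity).** For $0<\alpha\le1/2$ and $1\le k\le\alpha^4n/\log_2(1/\alpha)$,
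$$Q(n,k,\alpha)=\Theta\Big(\underbrace{\alpha^3n}_{\text{noise term}}+\underbrace{\alpha^2n/k}_{\text{saturation term}}\Big),\qquad Q_{\rm add}(n,k,\alpha)=\Theta(\alpha^3n).$$

The lower bound follows from a statement that holds for every budget.

**Theorem 3.2 (Limits of $m$ Queries).** Let $1\le k\le n$ and $m\ge1$. If an algorithm with at most $m$ queries has ratio $\alpha$ on additive functions, then
$$\alpha\le 4k/n+11\,(m/n)^{1/3}.\tag{1}$$
If it has ratio $\alpha$ under Assumptions 3.1 and 3.2, then also
$$\alpha\le3\sqrt{mk/n}.\tag{2}$$

Inequality (1) is the new lower bound. Inequality (2) comes from optimizing the instance of [4, Theorem 4]. Theorem 3.2 is proved in Appendix C and Theorem 3.1 in Appendix D. Appendix A gives a version of (1) with the exact leading term $k/n$. The next paragraphs give the intuition.

**Noise Term.** Suppose that $k$ good items have weight $1$ and the others have random weights of order $\alpha$. The weight of a block of $g$ items fluctuates by about $\alpha\sqrt g$. One query can therefore screen about $\alpha^{-2}$ items for a good one. Collecting an $\alpha$ fraction of the good items requires screening $\alpha n$ items, which takes $\alpha^3n$ queries. The main work in proving (1) is to show that adaptive, overlapping queries with exact real answers do no better.

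**Saturation Term.** A block of $k/\alpha$ ordinary items can be worth as much as $\mathrm{OPT}$. A submodular function may stop growing at that point, and larger blocks then reveal nothing. Screening $\alpha n$ items with blocks of this size takes $\alpha^2n/k$ queries.

**Large Budgets.** When $k$ exceeds the number of queries, the noise can be concentrated on items that the algorithm has no time to collect. This produces a third term.

**Theorem 3.3 (All Budgets).** There is a universal constant $C$ such that, for $0<\alpha\le1/2$ and $1\le k\le\alpha n/C$,
$$\frac{\Phi}{C\log n}\le Q(n,k,\alpha)\le C\,\Phi\log^4(2/\alpha),\qquad\text{where }\ \Phi=1+\alpha^3n+\frac{\alpha^2n}{k}+\sqrt{\alpha^3kn}.$$

The proof is in Appendix E. For $k>\alpha n/C$, a random set already has ratio within a constant factor of $\alpha$.

## 4 Proposed Split-and-Select Strategy

The discussion above suggests blocks of size about $\min\{\alpha^{-2},k/\alpha\}$. At this size a good item lifts its block only a constant number of standard deviations above the noise. Keeping just the best block would usually lose the item, while following every block to the end would cost an extra logarithm. We keep many blocks at first, and fewer as the blocks shrink and the noise falls. This combines the best-of-$d$ rule of stochastic greedy [2, 3], block queries [4], bisection [8], and the elimination schedule of sequential halving [12].

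Fix $\varepsilon\in(0,1/32]$. Let $g=2^J$ be the largest power of two with
$$g\le\min\Big\{\frac1{1024\,\varepsilon^2},\ \frac{k}{4\varepsilon}\Big\},\tag{3}$$
and set
$$d=8+\Big\lfloor\frac{\varepsilon n}{gk}\Big\rfloor,\qquad W_j=\big\lceil2^{j-J}d+128\,\varepsilon g\big\rceil.$$
A *level-$j$ block* is a list of $2^j$ items. Starting from $S=\emptyset$, Split-and-Select performs $k$ rounds of the following steps. The value of a block $B$ is $f(B\mid S)$, and ties are broken arbitrarily.

1. **Draw the Candidates.** Draw $d$ level-$J$ blocks and $d$ further single items. All entries are independent and uniform on $[n]$.
2. **Keep the Best and Split.** For $j=J,\dots,1$, query the current level-$j$ blocks. Keep the $W_j$ of highest value, or all of them if there are fewer, and replace each kept block by its two halves.
3. **Add the Best Item.** Query the resulting level-$0$ blocks and the $d$ single items. Add the one of highest value to $S$.

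**Theorem 4.1 (Guarantee of Split-and-Select).** Under Assumptions 3.1 and 3.2, if $k\le\varepsilon^2n$, then Split-and-Select has ratio $\varepsilon/9$ and makes
$$O\Big(\varepsilon^3n+\frac{\varepsilon^2n}{k}+\frac k\varepsilon\log\frac1\varepsilon\Big)$$
queries on every run.

The proof is in Appendix D. The algorithm only compares values and needs no estimate of $\mathrm{OPT}$.

**Variations of Split-and-Select.**

- **Additive variant.** For additive $f$, omit the second entry of the minimum in (3). Theorem 4.1 then holds without the term $\varepsilon^2n/k$.
- **Large-budget variant.** Each round adds a short list of items, and the search is started from every level. Appendix E describes and analyzes this variant.

## 5 Concluding Remarks

We have determined the trade-off between value queries and approximation for monotone submodular maximization under a cardinality constraint. The bounds match up to constants for $k\le\alpha^4n/\log_2(1/\alpha)$, and up to logarithmic factors for larger budgets. The algorithmic guarantees hold in expectation, and their constants have not been optimized. The instances behind (1) have real-valued weights. It remains to remove the logarithms from Theorem 3.3, and to find the corresponding trade-offs for deterministic algorithms and for estimating $\mathrm{OPT}$.

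## A Additional Theorem

**Theorem A.1 (No Advantage over a Random Set).** Let $1\le k\le n$ and $m\ge1$. If an algorithm with at most $m$ queries has ratio $\alpha$ on additive functions, then
$$\alpha\le k/n+12\,(m/n)^{1/6}.$$

Thus any fixed improvement over a random set takes a number of queries linear in $n$, whatever the budget. The proof is in Appendix C.

## B Preliminaries for the Proofs

We use two standard inequalities [13] for a function $Z$ of $b$ independent variables.

- **Bounded differences.** If changing one variable changes $Z$ by at most $t$, then $\Pr(Z-\mathbb EZ\ge y)$ and $\Pr(Z-\mathbb EZ\le-y)$ are each at most $\exp(-2y^2/(bt^2))$.
- **Efron–Stein.** If $Z_i$ does not depend on the $i$-th variable, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

We also use $Q(n,k,1/2)=O(n)$, which follows from the $(1-1/e-\delta)$-approximation with $O(n/\delta)$ queries of [5, Theorem 3.1].

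**Lemma B.1 (Best of $d$ samples).** Let $X\ge0$, $t>0$ and $\mu=\mathbb E[X\mathbf 1\{X\ge t\}]$. The maximum of $d$ independent copies of $X$ has expectation at least $\frac12\min\{t,d\mu\}$.

*Proof.* Assume $p=\Pr(X\ge t)>0$. Some copy reaches $t$ with probability $1-(1-p)^d\ge\frac12\min\{1,dp\}$. The first such copy has conditional mean $\mu/p\ge t$. ∎

**Lemma B.2 (Surviving marginals).** Let $h=f(\cdot\mid S)$ and $V=\mathrm{OPT}-f(S)\ge0$. If $h(B)\le V/2$, then
$$\sum_{o\in O}h(o\mid B)\,\mathbf 1\{h(o\mid B)\ge V/(4k)\}\ge V/4.$$

*Proof.* By submodularity and monotonicity, $\sum_oh(o\mid B)\ge h(O)-h(B)\ge V/2$. The omitted terms sum to at most $V/4$. ∎

**Setting for the next two lemmas.** Let $\xi\in\mathbb R^n$ have density
$$\varphi(x)=\prod_{i=1}^n\frac8{3\pi}\cos^4x_i\quad\text{on }(-\pi/2,\pi/2)^n,$$
with $\varphi=0$ elsewhere. Fix $c\in\mathbb R^n$ and a deterministic algorithm, padded with queries to $\emptyset$ so that it makes exactly $m$ queries. For any $x\in\mathbb R^n$, run it with answers $\sum_{i\in A}(c_i+x_i)$ and call its output $S(x)$.

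Apply Gram–Schmidt to the indicator vectors of the queries. This gives orthogonal vectors $a_1(x),\dots,a_m(x)$, each of length one or zero. The matrix $\Pi(x)=\sum_sa_sa_s^\top$ is the orthogonal projection onto their span, and $\operatorname{tr}\Pi\le m$.

Moving $x$ orthogonally to the queries made so far changes none of their answers. This has two consequences.

- **(I1)** The set of $x$ on which the first $s$ queries take given values is invariant under translation along $a_s$.
- **(I2)** The set of $x$ on which all queries and the output take given values is invariant under translation by $\ker\Pi$. We call such a set a *cell*.

There are finitely many sets of each kind, and all are Borel.

**Lemma B.3 (Information bound for adaptive queries).**
$$F:=\mathbb E\sum_{i}\Pi_{ii}(\xi)\sec^2\xi_i\le2m.$$

*Proof.* Write $\tau_i=\tan x_i$. The function $\varphi\tau_i$, extended by zero, is $C^1$ with compact support. Its derivative in direction $v$ is $\varphi\cdot(v_i\sec^2x_i-4\tau_i\langle v,\tau\rangle)$. If a Borel set $\Omega$ is invariant under translation along $v$, integrating over lines parallel to $v$ gives
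$$\mathbb E\big[\mathbf 1_\Omega\,v_i\sec^2\xi_i\big]=4\,\mathbb E\big[\mathbf 1_\Omega\,\tau_i\langle v,\tau\rangle\big],\tag{4}$$
where $\tau$ is evaluated at $\xi$. All expectations here are finite because $\mathbb E\sec^2\xi_i<\infty$.

First apply (4) to the sets in (I1) with $v=a_s$. Multiply by $(a_s)_i$, and sum over $i$, the sets and $s$. This gives
$$F=4\,\mathbb E\sum_s\langle a_s,\tau\rangle^2=4\,\mathbb E\|\Pi\tau\|^2.\tag{5}$$

Next apply (4) to the cells with $v=(I-\Pi)e_i$, where $e_i$ is a standard basis vector. Multiply by $\Pi_{ii}$, and sum over $i$ and the cells:
$$\mathbb E\sum_i\Pi_{ii}(1-\Pi_{ii})\sec^2\xi_i=4\,\mathbb E\sum_i\Pi_{ii}\tau_i\big(\tau_i-(\Pi\tau)_i\big).$$
Using $\sec^2\xi_i\ge\tau_i^2$, then $4yz-y^2\le4z^2$, and then (5), we obtain
$$4\,\mathbb E\sum_i\Pi_{ii}\tau_i^2\le F+\mathbb E\sum_i\Big(4\Pi_{ii}\tau_i(\Pi\tau)_i-\Pi_{ii}^2\tau_i^2\Big)\le F+4\,\mathbb E\|\Pi\tau\|^2=2F.$$
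The left side equals $4(F-\mathbb E\operatorname{tr}\Pi)\ge4(F-m)$. Hence $F\le2m$. ∎

**Lemma B.4 (Effect of planting one item).** For $M>0$, let $p_j=\Pr(j\in S(\xi))$ and $q_j=\Pr(j\in S(\xi+Me_j))$. There are numbers $\delta_j\ge0$ with $\sum_j\delta_j\le2M^2m$ such that
$$q_j\le2p_j+4\delta_j\qquad\text{and}\qquad q_j\le p_j+2\delta_j+\sqrt{\delta_j}.$$

*Proof.* For $x$ in the open cube, $v\in\mathbb R^n$ and $D=\sum_iv_i^2\sec^2x_i$, we claim that
$$\sqrt{\varphi(x+v)\varphi(x-v)}\ge\varphi(x)(1-2D).\tag{6}$$
This is trivial if $D\ge1/2$. Otherwise $|v_i|<\cos x_i\le\pi/2-|x_i|$, so $x\pm v$ lie in the cube. Moreover,
$$\cos(x_i+v_i)\cos(x_i-v_i)=\cos^2x_i-\sin^2v_i\ge\cos^2x_i\,(1-v_i^2\sec^2x_i).$$
Squaring and multiplying over $i$ proves (6).

Now take $v=M\Pi(x)e_j$, call the resulting quantity $D_j(x)$, and set $\delta_j=\mathbb ED_j(\xi)$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, Lemma B.3 gives $\sum_j\delta_j=M^2F\le2M^2m$.

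Define $\varphi_\pm(x)=\varphi(x\mp M\Pi(x)e_j)$. By (I2), each cell $\Omega$ is invariant under translation by $\pm M(I-\Pi)e_j$. Therefore
$$\int_\Omega\varphi_\pm=\int_\Omega\varphi(x\mp Me_j)\,dx.$$
It follows that $\varphi_+$ and $\varphi_-$ are probability densities, and that $q_j=\int_E\varphi_+$ for $E=\{x:j\in S(x)\}$. Put $q_j^-=\int_E\varphi_-$.

By (6), $\varphi_++\varphi_-\ge2\varphi\,(1-2D_j)$ on the cube. Integrating over the complement of $E$ gives
$$q_j+q_j^-\le2p_j+4\delta_j,$$
which proves the first inequality. Also by (6), $\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4\delta_j$. Cauchy–Schwarz then gives
$$q_j-q_j^-\le\tfrac12\int|\varphi_+-\varphi_-|\le2\sqrt{\delta_j}.$$
Adding the last two displays proves the second inequality. ∎

## C Proof of Theorem 3.2 and Theorem A.1

Let $1\le r\le k$ and $M>0$. Draw a uniform $r$-subset $T$ of $[n]$, independently of $\xi$, and use the weights
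$$w_i=\pi/2+\xi_i+M\mathbf 1\{i\in T\}\ge0.$$
Then $\mathrm{OPT}\ge Mr$, and $f(S)\le\pi k+M|S\cap T|$ for every feasible $S$. An algorithm of ratio $\alpha$ has a seed for which $\mathbb Ef(S)\ge\alpha Mr$ over this distribution. Fix that seed.

Generate $T$ as $T'\cup\{j\}$, where $T'$ is a uniform $(r-1)$-set and $j$ is uniform among the other $N=n-r+1$ items. Given $T$, the item $j$ is uniform in $T$, so $\mathbb E|S\cap T|=r\Pr(j\in S)$. Hence
$$\alpha\le\frac{\pi k}{Mr}+\Pr(j\in S).$$
Condition on $T'$ and apply Lemma B.4 with $c_i=\pi/2+M\mathbf 1\{i\in T'\}$. Feasibility gives $\sum_jp_j\le k$. Averaging over $j\notin T'$, with Jensen's inequality for the square root, yields
$$\alpha\le\frac{\pi k}{Mr}+\min\Big\{\frac{2k}N+4\delta,\ \frac kN+2\delta+\sqrt\delta\Big\},\qquad\delta=\frac{2M^2m}N.\tag{7}$$

**Proof of (1).** The bound is trivial for $k>n/2$. Otherwise take $r=k$, so that $N\ge n/2$, and take $M=\frac12(n/m)^{1/3}$. Then (7) gives
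$$\alpha\le4k/n+(2\pi+4)(m/n)^{1/3}.$$

**Proof of (2).** Let $K=\sqrt{kn/m}$. The functions
$$f_0(A)=\min\{K,|A|\},\qquad f_j(A)=\min\{K,\ |A|+K\mathbf 1\{j\in A\}\}$$
satisfy Assumptions 3.1 and 3.2, and $f_j$ has optimum $K$.

Fix a seed and run the algorithm on $f_0$. Its output and its queries of size less than $K$ contain at most $k+mK$ items in total. For every other $j$, the run on $f_j$ is identical and its output has value at most $k$. Averaging over $j$ and the seed gives
$$\alpha\le\frac kK+\frac{k+mK}n=2\sqrt{\frac{mk}n}+\frac kn\le3\sqrt{\frac{mk}n}.\qquad∎$$

**Proof of Theorem A.1.** Let $\eta=(m/n)^{1/6}$. We may assume $\eta\le1/2$. Take $r=\min\{k,\lceil\eta n\rceil\}$ and $M=\eta^{-2}$. Then $k/r\le1/\eta$ and $N\ge(1-\eta)n$, so $k/N\le k/n+2\eta$ and $\delta\le4\eta^2$. By (7),
$$\alpha\le\pi\eta+k/n+2\eta+8\eta^2+2\eta\le k/n+12\eta.\qquad∎$$

## D Proof of Theorem 4.1 and Theorem 3.1

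**Number of queries.** One round makes at most
$$2d+2\sum_{j=1}^JW_j\le6d+2J(128\varepsilon g+1)$$
queries. We have $kd\le8k+\varepsilon n/g$ and $1/g=O(\varepsilon^2+\varepsilon/k)$. Also $\varepsilon g=O(1/\varepsilon)$ and $J=O(\log(1/\varepsilon))$. Summing over the $k$ rounds gives the stated count.

**Progress in one round.** Condition on the current set $S$. Let $h=f(\cdot\mid S)$ and $V=\mathrm{OPT}-f(S)$, and assume $V>0$. Put
$$t=\frac{\varepsilon V}k,\qquad x=\frac V{4k}=\frac t{4\varepsilon}\ge8t.$$
We show that the added item has expected $h$-value at least $t/8$. Iterating then gives
$$\mathbb E[\mathrm{OPT}-f(S)]\le\big(1-\varepsilon/(8k)\big)^k\,\mathrm{OPT}\le(1-\varepsilon/9)\,\mathrm{OPT}$$
for the final set, as required.

Call an item $i$ *heavy* if $h(i)\ge t$. Let $\mu=\mathbb E[h(i)\mathbf 1\{i\text{ is heavy}\}]$ for a uniform item $i$. If $\mu\ge t/d$, the $d$ single items already give expected value $t/2$, by Lemma B.1. Assume from now on that $\mu<t/d$.

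*Noise in a block.* For a block $B$, let $B^\circ$ consist of its entries that are not heavy, and let $H(B)$ be the sum of $h(i)$ over its heavy entries. Then
$$h(B^\circ)\le h(B)\le h(B^\circ)+H(B).$$
Let $\nu_j=\mathbb Eh(B^\circ)$ for a random level-$j$ block. Changing one entry changes $h(B^\circ)$ by at most $t$. By bounded differences and (3), each of the events $h(B^\circ)\ge\nu_j+x/4$ and $h(B^\circ)\le\nu_j-x/4$ has probability at most
$$\exp\Big(-\frac1{128\,\varepsilon^22^j}\Big)\le\exp(-8\cdot2^{J-j}).\tag{8}$$

*A good event for one position.* The $d$ initial blocks have $dg$ positions. For the analysis, split them completely, so that there are $2^{J-j}d$ blocks at level $j$, whether or not the algorithm visits them.

Fix a position $\ell$. Let $B_j$ be the level-$j$ block containing it, and let $B_j^-$ be that block with position $\ell$ deleted. Let $G_\ell$ be the event that the following four conditions hold. None of them depends on the entry at $\ell$.

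- **(G1)** No other position holds an item of $O$.
- **(G2)** $h(B_J^-)\le V/2$.
- **(G3)** $h(B_j^-)\ge\nu_j-x/2$ for $1\le j\le J$.
- **(G4)** For $1\le j\le J$, fewer than $W_j$ level-$j$ blocks other than $B_j$ have value at least $\nu_j+x/2$.

Condition (G1) fails with probability at most $dgk/n\le\varepsilon+8gk/n\le1/16$, by (3) and $k\le\varepsilon^2n$.

For (G2), we have $h(B_J^-)\le gt+H(B_J^-)$ and $gt\le V/4$. Also $\mathbb EH(B_J^-)\le gt/d\le V/32$. By Markov's inequality, (G2) fails with probability at most $1/8$.

For (G3), note that $h(B_j^-)\ge h(B_j^\circ)-t\ge h(B_j^\circ)-x/4$. By (8), it fails with probability at most $\sum_{i\ge0}\exp(-8\cdot2^i)<0.001$.

For (G4), a block of value at least $\nu_j+x/2$ satisfies $H(B)\ge x/4$ or $h(B^\circ)\ge\nu_j+x/4$. We count the two kinds separately.

- The heavy entries in all $dg$ positions have expected total value at most $gt=4\varepsilon gx$. With probability at least $7/8$, this total is at most $32\varepsilon gx$. In that case every level has at most $128\varepsilon g$ blocks of the first kind.
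- By (8) and Markov's inequality, level $J-i$ has $2^{-i}d$ or more blocks of the second kind with probability at most $4^i\exp(-8\cdot2^i)$. These probabilities sum to less than $0.001$.

Adding up the failure probabilities gives $\Pr(G_\ell)\ge1/2$.

*A good item survives.* Suppose that $G_\ell$ holds and position $\ell$ holds an item $o\in O$ with $h(o\mid B_J^-)\ge x$. By submodularity and (G3), for $1\le j\le J$,
$$h(B_j)\ge h(B_j^-)+x\ge\nu_j+x/2.$$
By (G4), $B_j$ is kept at every level. So $o$ is queried in Step 3, and the added item has value at least $h(o)\ge h(o\mid B_J^-)$.

By (G1), the events "$G_\ell$ holds and position $\ell$ holds an item of $O$" are disjoint for different $\ell$. The entry at $\ell$ is uniform and independent of all other entries. By (G2) and Lemma B.2, the expected value of the added item is therefore at least
$$dg\cdot\frac12\cdot\frac1n\cdot\frac V4\ge\frac{\varepsilon V}{8k}=\frac t8.$$
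This proves Theorem 4.1. ∎

**The additive variant.** In the analysis of progress, the constraint $g\le k/(4\varepsilon)$ was used only for (G2), and (G2) only to invoke Lemma B.2. For additive $f$, (G1) gives $h(o\mid B_J^-)=h(o)$ for all $o\in O$. Since $\sum_oh(o)\ge V$, the conclusion of Lemma B.2 holds without (G2). Now $1/g=O(\varepsilon^2)$, so the term $\varepsilon^2n/k$ disappears from the query count.

**Proof of Theorem 3.1.** If $\alpha>1/288$, the upper bounds follow from $Q(n,k,1/2)=O(n)$. Otherwise apply Theorem 4.1 and its additive variant with $\varepsilon=9\alpha$. The hypothesis on $k$ gives $k\le\varepsilon^2n$ and $(k/\varepsilon)\log(1/\varepsilon)=O(\alpha^3n)$.

For the lower bounds, $4k/n\le4\alpha^4\le\alpha/2$, so at least one query is needed. Then (1) gives $Q\ge Q_{\rm add}\ge(\alpha/22)^3n$, and (2) gives $Q\ge\alpha^2n/(9k)$. ∎

## E Extension: Generalization to Large Budgets

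This appendix proves Theorem 3.3.

### E.1 Lower bound

For $C\ge8$, at least one query is needed, and Theorem 3.2 gives $Q=\Omega(1+\alpha^3n+\alpha^2n/k)$. It remains to obtain the term $\sqrt{\alpha^3kn}/\log n$. We split the weights among several parties and view the queries as communication, as in [6, 15]. The Hellinger inequality (10) below is due to Jayram [14], and we include its short proof.

Let $p=\alpha/40$, and take $C\ge40$ so that $k\le pn$. Let $s$ be the power of two with $\sqrt{pn/k}\le s<2\sqrt{pn/k}$. Put $\Lambda=2\ln(2n)\ge\ln(sn+1)$.

Draw an $s\times n$ matrix $Z$ of independent Bernoulli$(p)$ entries and, independently, a uniform $k$-set $T$. Overwrite the columns in $T$ with ones, and use the column sums as weights. Then $\mathrm{OPT}=sk$ and $f(S)\le Z(S)+s|S\cap T|$, where $Z(S)$ counts the ones of the original matrix in the columns $S$. Fix a deterministic algorithm with $m$ queries.

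*Value collected from the noise.* The answers are integers in $[0,sn]$, so the algorithm has at most $e^{m\Lambda}$ possible outputs. Each fixed feasible set $A$ satisfies $\mathbb Ee^{Z(A)}\le e^{2psk}$. By Jensen's inequality and a sum over the possible outputs,
$$\mathbb EZ(S)\le m\Lambda+2psk.\tag{9}$$

*Value collected from $T$.* Write $T=T'\cup\{j\}$ as in Appendix C and condition on $T'$. In the *null run*, only the columns in $T'$ are overwritten. Let $Y$ record the $s$ separate row sums for each query of this run. Then $Y$ determines the output and has entropy at most $sm\Lambda$.

Each event $\{Y=y\}$ is an intersection of $s$ events, one for each row. The rows are therefore independent given $Y$. For $j\notin T'$ and $A\subseteq[s]$, set
$$\lambda_l=\Pr(Z_{lj}=1\mid Y)/p,\qquad U_A=\prod_{l\in A}\sqrt{\lambda_l}.$$
Then $U_A^2$ is the likelihood ratio for $Y$ obtained by conditioning on $Z_{lj}=1$ for all $l\in A$. In particular, $U_A$ is a unit vector in $L^2$ of the null run, and $U_{[s]}^2$ is the likelihood ratio of the run with $T=T'\cup\{j\}$. For disjoint $A$ and $B$ we have $U_AU_B=U_{A\cup B}$, so
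$$\|U_A-U_B\|^2=\|U_{A\cup B}-1\|^2.$$

Let $c_b$ be the average of $\|U_A-1\|^2$ over sets of size $b$. Any $r$ vectors satisfy $\sum_{i<i'}\|v_i-v_{i'}\|^2\le r\sum_i\|v_i\|^2$. Apply this to $v_i=U_{A_i}-1$, for a random partition of $[s]$ into $r=s/b\ge2$ sets of size $b$. This gives $c_{2b}\le2c_b/(1-b/s)$. Iterating over $b=1,2,4,\dots,s/2$,
$$\|U_{[s]}-1\|^2\le\frac{s\,c_1}{\prod_{i\ge1}(1-2^{-i})}\le4\sum_l\mathbb E\big(\sqrt{\lambda_l}-1\big)^2.\tag{10}$$

The bound $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ gives $I(Z_{lj};Y)\ge p\,\mathbb E(\sqrt{\lambda_l}-1)^2$. The entries of $Z$ are independent, so $\sum_{l,j}I(Z_{lj};Y)\le sm\Lambda$. The left side of (10), summed over $j\notin T'$, is thus at most $4sm\Lambda/p$.

Let $p_j$ be the probability that the null run outputs $j$. Since $U^2\le2+2(U-1)^2$, the run with $j$ planted outputs $j$ with probability at most $2p_j+2\|U_{[s]}-1\|^2$. Averaging over the at least $n/2$ choices of $j$ and adding (9),
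$$\frac{\mathbb Ef(S)}{sk}\le2p+\frac{m\Lambda}{sk}+\frac{4k}n+\frac{16\,sm\Lambda}{pn}.$$
If $m\Lambda\le\sqrt{p^3kn}$, the right side is at most $2p+p+4p+32p<\alpha$. This holds for every seed, so $Q>\sqrt{p^3kn}/\Lambda$. ∎

### E.2 Upper bound

Let $\varepsilon=8\alpha$. If $\varepsilon>1/256$, use $Q(n,k,1/2)=O(n)$. Otherwise take $C$ large enough that $k\le2^{-16}\varepsilon n$, and set
$$u=\min\Big\{k,\ \big\lceil\sqrt{k/(\varepsilon^3n)}\,\big\rceil\Big\}.$$
Then $\varepsilon u\le1/128$ and $uk\le n/2$. Let $2^J$ be the largest power of two not exceeding $\min\{(128\varepsilon u)^{-2},\ k/(32\varepsilon u)\}$, and put
$$L=2J+40,\qquad d_0=2^{12}L^2,\qquad d=d_0+\Big\lceil\frac{16\varepsilon n}{k2^J}\Big\rceil.$$
Note that $2^{-L}\le1/(d_02^J)$.

**The algorithm.** An *atom* is a list of $u$ independent uniform items, and a *$b$-block* is a list of $b$ independent atoms. Values are again measured by $h=f(\cdot\mid S)$. A *descent from level $j$* draws a $2^j$-block and repeatedly keeps the half of larger value, until one atom remains. Each of $\lfloor k/u\rfloor$ rounds performs $d$ descents from every level $j=0,\dots,J$, and adds the best resulting atom to $S$.

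The number of queries is at most
$$\frac ku\,d\,(J+1)^2=O\Big(\log^4\frac1\varepsilon\Big)\cdot\Big(\frac ku+\varepsilon^3un+\frac{\varepsilon^2n}k\Big)=O\big(\Phi\log^4(2/\alpha)\big).$$

Fix a round with $V=\mathrm{OPT}-f(S)>0$, and let $t=\varepsilon uV/k$. We show that its expected gain is at least $t/2$. Since there are at least $k/(2u)$ rounds, the ratio is then at least $1-e^{-\varepsilon/4}\ge\alpha$.

If a descent from some level returns value at least $t$ with probability at least $1/d_0$, Lemma B.1 gives the claim. So assume that
$$\text{from every level, a descent returns value at least }t\text{ with probability less than }1/d_0.\tag{11}$$

**Step 1: comparing two blocks.** Let $X_b$ denote the marginal value of a fresh atom with respect to a $(b-1)$-block. For a $b$-block $B'$, an independent $(b-1)$-block $B$ and $y>0$, we claim that
$$\Pr\big(h(B')-h(B)\ge y\big)\le27\,b\,\kappa,\qquad\text{where }\kappa=\mathbb E\min\{X_b/y,1\}^2.\tag{12}$$

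Let $\nu$ be a median of $h(B')$, and let $R$ be $h(B')-\nu$ clipped to $[-y/3,y/3]$. Efron–Stein, with one atom deleted at a time, gives $\operatorname{Var}R\le by^2\kappa$. Since $0$ is a median of $R$, we have $(\mathbb ER)^2\le\operatorname{Var}R$, and so $\mathbb ER^2\le2by^2\kappa$. Hence $\Pr(|h(B')-\nu|\ge y/3)\le18b\kappa$.

Extend $B$ by a fresh atom to a $b$-block $B''$. The event in (12) forces one of $h(B')-\nu$, $\nu-h(B'')$ and $h(B'')-h(B)$ to be at least $y/3$. The first two have total probability at most $18b\kappa$, and the third has probability at most $9\kappa$. This proves (12).

**Step 2: every level is quiet.** Let $y_j=32\cdot2^{j/2}t$. Fix one atom position in a $2^j$-block and call the other atoms its *background*. For $i<j$, let $B_i^-$ be the dyadic $2^i$-block containing the position, with that position deleted, and let $B_i'$ be the sibling $2^i$-block.

Call the background *clean* if $h(B_i')-h(B_i^-)<y_j$ for all $i<j$. Suppose the background is clean and the atom at the position has marginal value at least $y_j$ with respect to it. By submodularity, the descent then ends at that position.

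Call level $j$ *quiet* if the background is clean with probability at least $3/4$. Level $0$ is quiet, and we prove by induction that all levels up to $J$ are.

First, if level $i$ is quiet, then
$$\Pr(X_b\ge y_i)\le\frac5{d_02^i}\qquad\text{for }b\ge L2^i.\tag{13}$$
To see this, call an atom *persistent* if its marginal value with respect to a random $(2^i-1)$-block is at least $y_i$ with probability at least $1/2$. Let $\theta$ be the probability that a random atom is persistent.

For each of the $2^i$ positions, the descent ends there on a persistent atom with probability at least $\theta/4$. These events are disjoint, and a persistent atom has value at least $t$. So (11) gives $\theta\le4/(d_02^i)$.

A $(b-1)$-block contains $L$ independent $(2^i-1)$-blocks. By submodularity, an atom that is not persistent has marginal value at least $y_i$ with respect to it with probability at most $2^{-L}$. This proves (13).

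Now suppose that levels $0,\dots,j-1$ are quiet. Then for all $b\ge1$ and $t\le y\le y_j$,
$$\Pr(X_b\ge y)\le\frac{10}{d_0}\Big(\frac{2^{10}t^2}{y^2}+\frac Lb\Big).\tag{14}$$
Indeed, let $z=\min\{y^2/(2^{10}t^2),\ b/L\}\le2^j$. If $z\le1$, use (11) at level $0$. Otherwise apply (13) with the index $i<j$ for which $2^i<z\le2^{i+1}$. In both cases the probability is at most $10/(d_0z)$.

Integrating (14) against $2y\,dy$, and using $\ln(y_j/t)\le L$, gives
$$\mathbb E\min\{X_b,y_j\}^2\le2t^2+\frac{10Ly_j^2}{d_0b}.$$
By (12), the background at level $j$ fails to be clean with probability at most
$$27\sum_{i<j}\Big(\frac{2^{i+1}t^2}{y_j^2}+\frac{10L}{d_0}\Big)\le\frac{54}{1024}+\frac{270JL}{d_0}<\frac14.$$
This completes the induction. In particular, (14) holds with $j=J$.

**Step 3: descents from level $J$ find optimal items.** The choice of $J$ gives $y_J\le V/(4k)$ and $2^Jt\le V/32$. The value of a level-$J$ background $B$ is a sum of increments distributed as $X_1,\dots,X_{2^J-1}$.

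By (14) and $\sum_{b<2^J}1/b\le J$, some increment reaches $y_J$ with probability at most $10(1+LJ)/d_0<1/32$. Integrating (14) also gives
$$\sum_{b<2^J}\mathbb E\min\{X_b,y_J\}\le2\cdot2^Jt+\frac{10LJ\,y_J}{d_0}\le\frac V{16}+\frac V{1600}.$$
With Markov's inequality, these two bounds give $\Pr(h(B)>V/2)<1/4$. Thus, with probability at least $1/2$, the background is clean and $h(B)\le V/2$.

Condition on such a background, and take $o\in O$ with $h(o\mid B)\ge V/(4k)$. The remaining atom has $o$ as its only entry from $O$ with probability at least
$$\frac un\Big(1-\frac kn\Big)^{u-1}\ge\frac u{2n}.$$
When this happens, the descent ends at that atom, whose value is at least $h(o\mid B)\ge y_J\ge t$.

These events are disjoint over the items $o$ and the $2^J$ positions. By Lemma B.2, the value $X$ returned by a descent from level $J$ satisfies
$$\mathbb E[X\mathbf 1\{X\ge t\}]\ge2^J\cdot\frac12\cdot\frac u{2n}\cdot\frac V4\ge\frac td.$$
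Lemma B.1 now gives expected gain at least $t/2$. This completes the proof of Theorem 3.3. ∎
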